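\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{\textbf{Posterior Contraction in the Dirichlet Process Spike-and-Slab
Factor Model via a Pointwise Bound on the Marginal Likelihood}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the contraction theorem of
\citet{bb2026}. In their factor model, with $M$ candidate columns and at most
$s_0$ non-zero loadings per column, the posterior of the covariance matrix
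contracts in Frobenius norm at the rate $\sqrt{Ms_0\log n/n}$. We bound the
prior mass of a small box around an arbitrary parameter. A rescaling of the
Gaussian density turns this into a lower bound on the marginal likelihood that
holds for every data set, and one Gaussian integral completes the proof. The
argument uses no tests, covering numbers, Kullback--Leibler neighbourhoods,
exceptional events or general contraction theorem. Under the original
assumptions it also gives more, namely a sub-Gaussian bound on the expected
posterior tail, uniformly over the parameter space.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A Gaussian factor model explains the dependence among $p$ variables through a
small number of latent scores. For centred observations it reads
\begin{equation}
\label{eq:model}
Y_k=FX_k+U_k,\qquad X_k\sim\N_M(0,\Lambda),\qquad U_k\sim\N_p(0,\Psi),
\qquad k=1,\dots,n,
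\end{equation}
where all scores and errors are independent and $\Lambda,\Psi$ are diagonal.
The observations then have covariance matrix $\Sigma=F\Lambda F^\top+\Psi$.

\citet{bb2026} draw the columns of $F$ from a P\'olya urn with a
spike-and-slab base measure. Their main theorem (Theorem~7.10, in their
Section~7.4) states that the posterior of $\Sigma$ contracts in Frobenius norm
at the rate $\sqrt{Ms_0\log n/n}$. Its proof spends about six pages verifying
the hypotheses of the general theorem of \citet{ggv2000}, which in turn rests
on the construction of exponentially powerful tests.

In this article we prove the theorem directly, from two observations. First,
the prior gives enough mass to a small box around \emph{every} parameter, and
this is no harder to show than the same statement at the truth. Second, a
centred Gaussian density $g$ satisfies $g(y)^2=g(uy)g(vy)$ whenever
$u^2+v^2=2$. The first observation bounds the denominator of Bayes' formula
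below by a multiple of the likelihood at the slightly dilated data $uy$. The
second allows us to cancel this bound against the numerator. What remains is
the affinity of two Gaussian distributions, which has a closed form.

Section~\ref{sec:related} compares the argument with earlier ones and credits
its ingredients. Section~\ref{sec:model} describes the prior.
Section~\ref{sec:theory} contains the theorem and its complete proof.
Section~\ref{sec:consequences} records some consequences, and
Section~\ref{sec:discussion} discusses the scope of the method.

\section{Related Work and Distinction from Existing Proofs}
\label{sec:related}

The original proof is the only earlier proof of this theorem that we know of.
Three general methods are relevant, and we explain how our argument differs
from each. No result cited in this section is used in the proof.

\subsection{Tests and Metric Entropy}

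The method of \citet{ggv2000} treats the two parts of Bayes' formula
separately. Prior mass in a Kullback--Leibler neighbourhood of the truth
controls the denominator with high probability, and tests built from a
covering of the model control the numerator. Accordingly, \citet{bb2026} match
a partition of the columns to the true loading matrix, estimate its prior
mass, count support patterns, cover the parameter space, and translate between
the Kullback--Leibler, Hellinger and Frobenius discrepancies. For other sparse
factor priors, \citet{pati2014} obtain operator-norm rates with tests derived
from random matrix theory. Of these steps we retain only a prior mass estimate
and a crude form of the continuity of the covariance map.

\subsection{Square Roots of the Likelihood Ratio}

The expected square root of a likelihood ratio is a Hellinger affinity.
\citet{wh2001} used this fact to study Bayesian consistency without tests.
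When the likelihood is raised to a power less than one, prior mass at the
truth suffices for contraction \citep{bpy2019}, but the conclusion then
concerns a different posterior. For the ordinary posterior, \citet{wlp2007}
obtain rates by also summing square roots of prior masses over a covering. Our
proof ends with the same affinity, but it treats the ordinary posterior and
needs no covering.

\subsection{Prior Mass Near the Maximum Likelihood Estimator}

The closest argument is that of \citet[Lemmas~1 and~2]{mw2019}, developed for
data-dependent priors. They bound the denominator by the maximised likelihood
times the prior mass of a set of near-maximisers. They then extract a power of
the maximised likelihood from the numerator and are left with an affinity. The
idea that prior mass at a point other than the truth can replace tests is
therefore already in their work. Their mass condition concerns a random set,
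and has to be verified with high probability.

We replace this stochastic step by the deterministic inequality
\eqref{eq:key}. It begins by comparing a Gaussian density with a rescaled
neighbour, a familiar device in bracketing calculations
\citep[e.g.,][]{gw2000}. Our contribution is to apply this comparison to the
marginal likelihood and then to remove the rescaling by an exact identity.
Neither an estimator nor a bound on the fluctuations of the likelihood is
needed.

\subsection{Summary of the Distinctions}

Table~\ref{tab:related} lists what each method requires.

\begin{table}[htbp]
\centering
\small
\caption{Ingredients of the available routes to posterior contraction.}
\label{tab:related}
\begin{tabular}{llccc}
\hline
Method & Posterior & Tests & Covering & Exceptional event\\
\hline
\citet{ggv2000} & Ordinary & Yes & Yes & Yes\\
\citet{wlp2007} & Ordinary & No & Yes & Yes\\
\citet{bpy2019} & Fractional & No & No & Yes\\
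\citet{mw2019} & Empirical prior & No & No & Yes\\
This article & Ordinary & No & No & No\\
\hline
\end{tabular}
\end{table}

\section{The Factor Model and Its Prior}
\label{sec:model}

The parameter is $\theta=(F,\Lambda,\Psi)$, where
$F=(f_{ri})=[f_1,\dots,f_M]\in\R^{p\times M}$,
$\Lambda=\diag(\lambda_1,\dots,\lambda_M)$ and
$\Psi=\diag(\psi_1,\dots,\psi_p)$. Given $\theta$, the observations are
independent $\N_p(0,\Sigma(\theta))$ vectors, with
$\Sigma(\theta)=F\Lambda F^\top+\Psi$.

The three components of $\theta$ are independent under the prior $\Pi$. For a
concentration parameter $\alpha>0$ and a base measure $G_0$ on $\R^p$, the
columns follow the urn scheme
\begin{equation}
\label{eq:urn}
f_i\mid f_1,\dots,f_{i-1}\;\sim\;
\frac{\alpha}{\alpha+i-1}\,G_0+\frac{1}{\alpha+i-1}\sum_{j<i}\delta_{f_j},
\qquad i=1,\dots,M.
\end{equation}
Assumption~\ref{ass:prior} specifies $G_0$, the sparsity restriction and the
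priors on the variances.

\section{Posterior Contraction Rate}
\label{sec:theory}

\subsection{Notation and True Values}

The positive integers $p,M,s_0$ and the true parameter
$\theta_0=(F_0,I_M,\Psi_0)$ may depend on $n$. The concentration parameter and
all constants in the assumptions are fixed. We put
\[
\Sigma_0=\Sigma(\theta_0),\qquad d=Ms_0,\qquad \tau_0=d^{-1/2},\qquad
\varepsilon_n=\sqrt{\frac{d\log n}{n}}.
\]
We write $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and operator norms,
and $A\preceq A'$ when $A'-A$ is positive semidefinite.

\subsection{Assumptions}

The following five assumptions are those of \citet[Section~7.2]{bb2026}.

\begin{assumption}[Eigenvalues]
\label{ass:eig}
The spectra of $\Sigma_0$ and $\Psi_0$ are contained in
$[\underline c,\overline c]$, where $0<\underline c\le\overline c<\infty$.
\end{assumption}

\begin{assumption}[Sparsity]
\label{ass:sparse}
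The matrix $F_0$ has $q_0\le M$ non-zero columns. They are linearly
independent, and each has at most $s_0$ non-zero entries. Moreover
$p\le C_0Ms_0$ for a constant $C_0$.
\end{assumption}

\begin{assumption}[Number of columns]
\label{ass:M}
$M\le C_0\log n$.
\end{assumption}

\begin{assumption}[Size of the loadings]
\label{ass:cal}
Every entry of $F_0$ has absolute value at most $(1-\delta_*)B_0\tau_0$, for
constants $B_0>1$ and $\delta_*\in(0,1)$.
\end{assumption}

\begin{assumption}[Prior]
\label{ass:prior}
Under $G_0$ the coordinates are independent. Each is zero with probability
$\pi_0\in(0,1)$, and is otherwise drawn from $\N(0,\tau_0^2)$ truncated to
$[-B_0\tau_0,B_0\tau_0]$. The prior is restricted to loading matrices whose
columns have at most $s_0$ non-zero entries. The $\lambda_i$ are independent
inverse-gamma variables truncated to $[\underline\lambda,\overline\lambda]$,
where $0<\underline\lambda<1<\overline\lambda<\infty$, with density at least
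$c_\lambda>0$ there. The vector $(\psi_1,\dots,\psi_p)$ lies in
$[\underline c,2\overline c]^p$ and has density at least $c_0^p$ there, for a
constant $c_0\in(0,1]$.
\end{assumption}

\begin{remark}[Reading of the prior]
The bound $c_0^p$ holds both when the joint density of the $\psi_r$ is at
least $c_0$ and when they are independent with densities at least $c_0$. The
sparsity restriction may be imposed by conditioning either the law of $F$ or
the base measure $G_0$. The proof covers all of these readings.
\end{remark}

\subsection{The Parameter Space and the Gaussian Affinity}

Let $\Theta_n$ consist of the parameters with at most $s_0$ non-zero entries
in each column of $F$ and with
\begin{equation}
\label{eq:ranges}
f_{ri}\in[-B_0\tau_0,B_0\tau_0],\qquad
\lambda_i\in[\underline\lambda,\overline\lambda],\qquad
\psi_r\in[\underline c,2\overline c]\qquad\text{for all } r,i.
\end{equation}
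By the assumptions, $\Pi(\Theta_n)=1$ and $\theta_0\in\Theta_n$. On $\Theta_n$
we have $\|F\|_F^2\le dB_0^2\tau_0^2=B_0^2$, and hence
\begin{equation}
\label{eq:spectrum}
\underline c\,I\preceq\Sigma(\theta)\preceq bI,\qquad
b:=\overline\lambda B_0^2+2\overline c.
\end{equation}

Let $\gamma_\Sigma$ be the density of $\N_p(0,\Sigma)$, and let
$\rho(\Sigma,\Sigma_0)=\int_{\R^p}\sqrt{\gamma_\Sigma\gamma_{\Sigma_0}}$ be
the Hellinger affinity. We need the following consequence of its classical
closed form.

\begin{lemma}[Gaussian affinity]
\label{lem:affinity}
If $\Sigma,\Sigma_0\preceq bI$ are positive definite, then
\[
\rho(\Sigma,\Sigma_0)\le
\exp\left(-\frac{\|\Sigma-\Sigma_0\|_F^2}{16b^2}\right).
\]
\end{lemma}

\begin{proof}
Put $A=\frac12(\Sigma+\Sigma_0)$ and
$H=\frac12A^{-1/2}(\Sigma-\Sigma_0)A^{-1/2}$. Then
$\Sigma=A^{1/2}(I+H)A^{1/2}$ and $\Sigma_0=A^{1/2}(I-H)A^{1/2}$, so the
eigenvalues $h_j$ of the symmetric matrix $H$ lie in $(-1,1)$. The function
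$\sqrt{\gamma_\Sigma\gamma_{\Sigma_0}}$ is a Gaussian kernel with precision
matrix $\frac12(\Sigma^{-1}+\Sigma_0^{-1})=\Sigma^{-1}A\Sigma_0^{-1}$.
Integrating it gives
\[
\rho(\Sigma,\Sigma_0)^4=\frac{\det\Sigma\,\det\Sigma_0}{(\det A)^2}
=\prod_{j=1}^p(1-h_j^2)\le e^{-\|H\|_F^2}.
\]
Finally, $\|\Sigma-\Sigma_0\|_F=2\|A^{1/2}HA^{1/2}\|_F\le2b\|H\|_F$.
\end{proof}

\subsection{Main Result}

\begin{theorem}[Posterior contraction]
\label{thm:main}
Let Assumptions~\ref{ass:eig}--\ref{ass:prior} hold, and let
$Ms_0\log n/n\to0$. There is a constant $K$ such that, for all sufficiently
large $n$, all $\theta_0\in\Theta_n$ and all $t>0$,
\begin{equation}
\label{eq:tail}
\E_{\theta_0}\Pi\bigl(\|\Sigma-\Sigma_0\|_F>t\mid Y_1,\dots,Y_n\bigr)
\le\exp\left(Kn\varepsilon_n^2-\frac{nt^2}{16b^2}\right).
\end{equation}
In particular, with $C=4b\sqrt{K+2}$,
\begin{equation}
\label{eq:contraction}
\Pi\bigl(\|\Sigma-\Sigma_0\|_F>C\varepsilon_n\mid Y_1,\dots,Y_n\bigr)
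\xrightarrow{P_{\theta_0}^n}0.
\end{equation}
\end{theorem}

Statement \eqref{eq:contraction} is the theorem of \citet{bb2026}.

\subsection{Proof of the Theorem}

The assumptions on the dimensions give
\begin{equation}
\label{eq:dims}
M\le d,\qquad p\le C_0d,\qquad pM\le C_0^2\,d\log n=o(n).
\end{equation}
We take $n\ge3$ large enough that $d\le n$. Whenever we enlarge $n$ below, the
threshold does not depend on $\theta$, $\theta_0$, $t$ or the data.

\subsubsection{Step 1: Prior mass around an arbitrary parameter}

For $\theta\in\Theta_n$, let $Q(\theta)$ be the box of all
$\theta'=(F',\Lambda',\Psi')\in\Theta_n$ such that $F'$ vanishes wherever $F$
does, and each scalar coordinate of $\theta'$ is within $n^{-2}$ of the
corresponding coordinate of $\theta$.

The coefficient of $G_0$ in \eqref{eq:urn} is at least $a/M$, where
$a=\min(\alpha,1)$. Discarding the other terms shows that the urn law
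dominates $(a/M)^MG_0^{\otimes M}$. This bound persists on matrices that obey
the sparsity restriction, since conditioning only divides by probabilities.

Under $G_0^{\otimes M}$ the entries are independent, and the prescribed zeros
have probability at least $\pi_0^{pM}$. At most $d+M+p$ coordinates remain.
For large $n$ the intervals in \eqref{eq:ranges} have length at least
$n^{-2}$, so the corresponding sides of $Q(\theta)$ do too, even when $\theta$
is on the boundary. The slab density is at least
$\phi(B_0)/\tau_0\ge\phi(B_0)$, where $\phi$ is the standard normal density.
With $\kappa=\min\{(1-\pi_0)\phi(B_0),c_\lambda,c_0\}<1$ we obtain, for large
$n$,
\[
\Pi(Q(\theta))\ge(a/M)^M\,\pi_0^{pM}\,(\kappa n^{-2})^{d+M+p}
\ge\pi_0^{pM}\,n^{-3(d+2M+p)}.
\]
By \eqref{eq:dims}, with $K_1=C_0^2\log(1/\pi_0)+3(3+C_0)$,
\begin{equation}
\label{eq:mass}
\Pi(Q(\theta))\ge\beta:=e^{-K_1n\varepsilon_n^2}
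\qquad\text{for every }\theta\in\Theta_n.
\end{equation}

\subsubsection{Step 2: A pointwise bound on the marginal likelihood}

For $y=(y_1,\dots,y_n)\in\R^{np}$, write the likelihood and the marginal
likelihood as
\[
g_\theta(y)=\prod_{k=1}^n\gamma_{\Sigma(\theta)}(y_k),\qquad
m(y)=\int g_{\theta'}(y)\,\Pi(d\theta'),
\]
and put $u=\sqrt{1+1/n}$ and $v=\sqrt{1-1/n}$.

Let $\theta'\in Q(\theta)$, $\Sigma=\Sigma(\theta)$ and
$\Sigma'=\Sigma(\theta')$. An entry of $F\Lambda F^\top$ is a sum of $M$
products of three coordinates, each bounded in absolute value by
$B=\max(B_0,\overline\lambda)$. Hence every entry of $\Sigma'-\Sigma$ is at
most $(3B^2M+1)n^{-2}$ in absolute value. Since $pM=o(n)$, for large $n$,
\[
\|\Sigma'-\Sigma\|_2\le p(3B^2M+1)n^{-2}\le\underline c/n.
\]
By \eqref{eq:spectrum}, this gives $\Sigma'\preceq u^2\Sigma$ and
$\Sigma\preceq u^2\Sigma'$. The first relation implies
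$\det\Sigma'\le u^{2p}\det\Sigma$, and the second implies
$(\Sigma')^{-1}\preceq u^2\Sigma^{-1}$. Substituting both into the Gaussian
density, we find $g_{\theta'}(y)\ge u^{-np}g_\theta(uy)$. Integration over
$\theta'\in Q(\theta)$ and \eqref{eq:mass} yield
\[
m(y)\ge\beta\,u^{-np}g_\theta(uy).
\]
Because $u^2+v^2=2$, we have $g_\theta(y)^2=g_\theta(uy)\,g_\theta(vy)$.
Therefore
\begin{equation}
\label{eq:key}
\frac{g_\theta(y)^2}{m(y)}\le\frac{u^{np}}{\beta}\,g_\theta(vy)
\qquad\text{for every }\theta\in\Theta_n\text{ and every }y\in\R^{np}.
\end{equation}

\subsubsection{Step 3: Integration}

Take the geometric mean of \eqref{eq:key} at $\theta$ and at $\theta_0$,
integrate over $y$, and substitute $z=vy$:
\[
\int\frac{g_\theta(y)g_{\theta_0}(y)}{m(y)}\,dy
\le\frac{u^{np}}{\beta}\int\sqrt{g_\theta(vy)\,g_{\theta_0}(vy)}\,dy
=\frac{(u/v)^{np}}{\beta}\,\rho\bigl(\Sigma(\theta),\Sigma_0\bigr)^n.
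\]
Here $(u/v)^n=(1+\frac{2}{n-1})^{n/2}\le e^2$. Let
$D=\{\theta\in\Theta_n:\|\Sigma(\theta)-\Sigma_0\|_F>t\}$. By Bayes' formula,
Tonelli's theorem and Lemma~\ref{lem:affinity},
\[
\E_{\theta_0}\Pi(D\mid Y_1,\dots,Y_n)
=\int_D\int\frac{g_\theta(y)g_{\theta_0}(y)}{m(y)}\,dy\,\Pi(d\theta)
\le\frac{e^{2p}}{\beta}\exp\left(-\frac{nt^2}{16b^2}\right).
\]
Since $p\le C_0n\varepsilon_n^2$, this proves \eqref{eq:tail} with
$K=K_1+2C_0$. At $t=C\varepsilon_n$ the right side of \eqref{eq:tail} equals
$n^{-2d}\le n^{-2}$, and \eqref{eq:contraction} follows by Markov's
inequality. \qed

\begin{remark}[Assumptions that were not needed]
The truth enters only through the condition $\theta_0\in\Theta_n$. The rank of
$F_0$ and the margin $\delta_*$ play no role. The theorem also holds when
$\alpha$ has a fixed hyperprior on $(0,\infty)$, such as the gamma prior in
the sampler of \citet{bb2026}. In Step~1 one then takes $a=\E\min(\alpha,1)$
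and uses Jensen's inequality, $\E[\min(\alpha,1)^M]\ge a^M$.
\end{remark}

\begin{remark}[Hellinger and Frobenius distances]
The original proof states that these two distances are equivalent on the whole
prior support, with constants independent of $p$. This needs a qualification
when $p\to\infty$. The Hellinger distance is bounded, whereas the admissible
covariance matrices $\underline cI$ and $2\overline cI$ are at Frobenius
distance at least $\overline c\sqrt p$. That proof needs the equivalence only
at small distances, so its conclusion is unaffected.
Lemma~\ref{lem:affinity} holds at all distances and avoids the issue.
\end{remark}

\section{Almost Sure Contraction, Risk, and Fixed Dictionary Size}
\label{sec:consequences}

The tail bound gives two conclusions beyond convergence in probability.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, the convergence in
\eqref{eq:contraction} is almost sure on any probability space carrying the
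samples for all $n$. Moreover, for large $n$ the posterior mean
$\widehat\Sigma$ satisfies
\[
\sup_{\theta_0\in\Theta_n}\E_{\theta_0}\|\widehat\Sigma-\Sigma_0\|_F^2
\le16b^2\left(K\varepsilon_n^2+\frac1n\right).
\]
\end{corollary}

\begin{proof}
The posterior probabilities in \eqref{eq:contraction} eventually have
expectations at most $n^{-2}$, so their sum is finite almost surely. For the
second claim, Jensen's inequality and \eqref{eq:tail} with $t=\sqrt s$ bound
the risk by
\[
\int_0^\infty\min\bigl\{1,e^{Kn\varepsilon_n^2-ns/(16b^2)}\bigr\}\,ds
=16b^2\left(K\varepsilon_n^2+\frac1n\right).\qedhere
\]
\end{proof}

When $M$ is fixed and $s_0\log n/n\to0$, these statements hold with
$\varepsilon_n$ of order $\sqrt{s_0\log n/n}$. This includes the
fixed-dictionary rate of \citet[Section~8.1]{bb2026}.

\section{Discussion}
\label{sec:discussion}

\subsection*{Theoretical findings}

One prior mass estimate does the work of both the prior concentration and the
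entropy conditions of the original proof. This is possible because
\eqref{eq:mass} holds at every parameter. At most $1/\beta$ of the boxes
$Q(\theta)$ can be pairwise disjoint, so the estimate already limits the size
of the model, and \eqref{eq:key} exploits this without a covering. The only
property of the Dirichlet process that we used is that the urn makes $M$ fresh
draws with probability at least $(a/M)^M$.

\subsection*{Limitations}

Step~2 relies on the scaling of centred Gaussian densities. The uniform bound
\eqref{eq:mass} relies on the truncations in Assumption~\ref{ass:prior}, and
untruncated priors would require a separate treatment of their tails. Both
restrictions are already hypotheses of the original theorem. The argument
concerns $\Sigma$ alone and does not address the conjecture of \citet{bb2026}
on overestimation of the rank.

\begin{thebibliography}{9}

\bibitem[Bhattacharya et~al.(2019)]{bpy2019}
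A.~Bhattacharya, D.~Pati and Y.~Yang (2019).
Bayesian fractional posteriors.
\emph{Annals of Statistics} 47, 39--66. arXiv:1611.01125.

\bibitem[Bhattacharya and Bhattacharya(2026)]{bb2026}
D.~Bhattacharya and S.~Bhattacharya (2026).
Bayesian nonparametric factor analysis via marginalized Dirichlet process
column clustering with spike-and-slab sparsity. arXiv:2609.34546.

\bibitem[Genovese and Wasserman(2000)]{gw2000}
C.~R. Genovese and L.~Wasserman (2000).
Rates of convergence for the Gaussian mixture sieve.
\emph{Annals of Statistics} 28, 1105--1127.

\bibitem[Ghosal et~al.(2000)]{ggv2000}
S.~Ghosal, J.~K. Ghosh and A.~W. van der Vaart (2000).
Convergence rates of posterior distributions.
\emph{Annals of Statistics} 28, 500--531.

\bibitem[Martin and Walker(2019)]{mw2019}
R.~Martin and S.~G. Walker (2019).
Data-driven priors and their posterior concentration rates.
\emph{Electronic Journal of Statistics} 13, 3049--3081.
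Lemma numbers refer to arXiv:1604.05734.

\bibitem[Pati et~al.(2014)]{pati2014}
D.~Pati, A.~Bhattacharya, N.~S. Pillai and D.~Dunson (2014).
Posterior contraction in sparse Bayesian factor models for massive covariance
matrices. \emph{Annals of Statistics} 42, 1102--1130.

\bibitem[Walker and Hjort(2001)]{wh2001}
S.~G. Walker and N.~L. Hjort (2001).
On Bayesian consistency.
\emph{Journal of the Royal Statistical Society, Series B} 63, 811--821.

\bibitem[Walker et~al.(2007)]{wlp2007}
S.~G. Walker, A.~Lijoi and I.~Pr\"unster (2007).
On rates of convergence for posterior distributions in infinite-dimensional
models. \emph{Annals of Statistics} 35, 738--746.

\end{thebibliography}

\end{document}
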